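# Good Turing, One Symbol Late: The Optimal Attenuation of Delayed Probability Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Orlitsky, Santhanam, and Zhang constructed estimators over unknown alphabets whose attenuation is one: on every long sequence, their per-symbol probability is asymptotically as high as that of the best distribution. These estimators are updated after each symbol. We show that if updates occur only after every second symbol, or if the latest symbol is always withheld, then every estimator has attenuation above 1.21. More generally, for each fixed $d$ we determine the least attenuation of estimators that are updated every $d$ symbols or must predict $d$ steps ahead. In both cases it is the best constant $A_d$ in an explicit moment inequality. We prove that $1.21<A_2<1.24$, and that $A_d\sim d/(e\ln d)$ as $d\to\infty$, a growth attained by an add-constant estimator. For any predetermined, in-order schedule with sublinear lags, we show that attenuation one is attainable exactly when the geometric mean of the lags tends to one, and finite attenuation exactly when that mean is bounded.

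## 1. Introduction

A colleague empties a moth trap and calls out the species one by one. Before each call, you quote a probability for every species recorded so far, and one for a new species. Your colleague is quick, and you can revise your figures only after every second moth. How much accuracy do you lose?

With a short list of possible species, known in advance, you lose almost nothing. Weinberger and Ordentlich [15] showed that one can run one predictor on the odd positions and another on the even ones. In general, predicting $d$ steps ahead multiplies the worst-case regret by at most $d$, so sublinear regret stays sublinear. Joulani, György, and Szepesvári [8] extended this reduction to variable delays and to a wide class of online problems.

Estimation without such a list goes back to Good and Turing [5]. Orlitsky, Santhanam, and Zhang [10] evaluated an estimator by its *attenuation*, the asymptotic worst-case factor by which its per-symbol probability falls short of the best distribution's. They constructed estimators with attenuation one, or *diminishing attenuation*, and showed that a factor of $\exp(\Omega(n^{1/3}))$ must be lost on some sequence of length $n$. Acharya et al. [1] proved that this exponent is tight up to logarithmic factors. Related guarantees for random samples appear in [11, 6].

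It is natural to expect that these two lines of work combine to give diminishing attenuation under any fixed delay. The reduction of [15] does not apply, because the probability of a pattern of repetitions does not factor over the odd and even positions. We show that the expected conclusion is itself false. Withholding a single symbol raises the unavoidable loss from $\exp(\tilde\Theta(n^{1/3}))$ to exponential in $n$.

We also find the base of the exponential. Let $A_d$ be the least $A$ such that every bounded random variable $Z\ge0$ satisfies

$$
\int_0^{1/A}\Bigg(\sum_{k\ge0}\frac{(s/d)^k}{k!}\,\big(\mathbb E Z^{kd}\big)^{1/d}\Bigg)^{d}ds\;\le\;\int_0^1\mathbb E\,e^{sZ}\,ds .
$$

By Minkowski's inequality, the left integrand is at least the right one, and $A_d$ measures how much the interval must shrink to compensate. Our main result is that $A_d$ is exactly the least attenuation of an estimator that predicts $d$ steps ahead, or that is updated every $d$ symbols. The value $A_1=1$ corresponds to the result of [10].

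Section 2 gives the definitions. In Section 3 we consider general schedules with sublinear lags, and characterize those that permit diminishing attenuation and those that permit finite attenuation.

In Section 4 we construct two estimators. The first is a simple add-constant rule whose attenuation is at most $(1+o(1))\,d/(e\ln d)$ as $d\to\infty$. The second, for which we make no claim of efficiency, has attenuation at most $A_d$ for every $d$.

In Section 5 we prove the matching lower bound and estimate $A_d$. As in [15], the hard sequences repeat outcomes while the estimator cannot see them. Here this leads to a version of Shtarkov's sum [14] with exponent $1/d$, which we bound by counting set partitions.

Section 6 gives examples. It also explains why the loss is a worst-case phenomenon, absent in expectation when the data are independent.

To our knowledge, attenuation under delay has not been studied before. Repetitions are known to bias the Good-Turing estimate of the missing mass, see [12], whereas our lower bounds apply to all estimators. Batch universal prediction [4] is a different problem, in which the predictor keeps updating within the test batch.

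## 2. Definitions and preliminary results

We recall the framework of [10] and add delays to it. Logarithms are natural.

**Patterns.** The *pattern* $\psi=\psi_1^n$ of a sequence replaces each symbol by its rank in order of first appearance. For example, the pattern of *cocoa* is 12123. Let $m$ be the number of distinct symbols, $\mu_x$ the *multiplicity* of the symbol $x$, and $\varphi_\mu$ the *prevalence* of $\mu$, namely the number of symbols with multiplicity $\mu$.

For a distribution $p$, possibly with a continuous part, $p(\psi)$ is the probability that $n$ independent draws have pattern $\psi$. Let $\hat p(\psi)=\sup_p p(\psi)$. Exactly

$$
N(\varphi)=\frac{n!}{\prod_\mu (\mu!)^{\varphi_\mu}\varphi_\mu!}
$$

patterns share the prevalences of $\psi$, and they are equally likely under every $p$. Hence, as in [10],

$$
\hat p(\psi)\le\frac1{N(\varphi)}\le\frac{m!\prod_x\mu_x!}{n!}. \tag{1}
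$$

**Schedules.** A *schedule* is a fixed nondecreasing sequence of integers $\tau_t$ with $0\le\tau_t<t$. When predicting $\psi_t$, the estimator sees only $\psi_1^{\tau_t}$. The symbols in this prefix are *visible*, and their multiplicities in it are their *visible counts*. The *lag* is $d_t=t-\tau_t$, so lag one means no delay. The two main schedules are

$$
\text{lag-}d:\ \ \tau_t=\max(t-d,0),\qquad\qquad \text{batch-}d:\ \ \tau_t=d\lfloor (t-1)/d\rfloor .
$$

At time $t$, only $d_t-1$ earlier positions are hidden. So if a symbol makes its $i$th appearance at time $t$, its visible count $r$ is at least $i-d_t$. In particular,

$$
r\ge \frac{i}{d_t+1}\ \text{ if it is visible},\qquad i\le d_t\ \text{ if it is not}. \tag{2}
$$

**Estimators and attenuation.** At time $t$, an estimator $q$ maps $\psi_1^{\tau_t}$ to a distribution over the visible symbols and "new". Its *score* is the probability it gives to $\psi_t$ if $\psi_t$ is visible, and the probability of "new" otherwise. We allow the total mass to be less than one, which cannot help. Let $q(\psi)$ be the product of the $n$ scores. The worst-case sequence attenuation and the attenuation of $q$ are

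$$
R^n(q)=\max_{\psi_1^n}\frac{\hat p(\psi)}{q(\psi)},\qquad R^*(q)=\limsup_{n\to\infty}\big(R^n(q)\big)^{1/n}.
$$

We will use the *fallback estimator* $q_{\rm f}$, which at time $t$ gives $1/2$ to "new" and $r/(2t)$ to each symbol with visible count $r$.

**Strict estimators.** A *blind repeat* is a time at which $\psi_t$ has appeared before but is not yet visible. Our scoring is generous at these times, since it awards the whole probability of "new". A *strict* estimator instead maps $\psi_1^{\tau_t}$ to a distribution on $\{1,\dots,t\}$, and its score is the probability it gives to the time at which $\psi_t$ first appeared.

Pooling the times after $\tau_t$ turns a strict estimator into an ordinary one without lowering any score. Also, every strict lag-$d$ estimator is a strict batch-$d$ estimator, because the batch schedule reveals at least as much. Lemma 3 will show that for fixed lag, strictness costs nothing.

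**The constant $A_d$.** Let $\nu$ be a finite measure on a bounded subset of $[0,\infty)$, with moments $M_j=\int\lambda^j\,d\nu$. Define

$$
I(\nu)=\sum_{j\ge0}\frac{M_j}{(j+1)!},\qquad
\Phi_d(\nu,\rho)=\int_0^\rho\Bigg(\sum_{k\ge0}\frac{(s/d)^k}{k!}M_{kd}^{1/d}\Bigg)^d ds .
$$

Let $\rho_d$ be the largest $\rho\ge0$ such that

$$
\Phi_d(\nu,\rho)\le I(\nu)\quad\text{for all }\nu, \tag{3}
$$

and let $A_d=1/\rho_d$. Both sides of (3) scale linearly with $\nu$, so this agrees with the introduction. A point mass at zero shows that $\rho_d\le1$. Theorems 1 and 4 will imply that $\rho_d>0$.

**Preliminary results.** We approximate $\hat p$ by

$$
P_\nu(\psi)=\frac{e^{-I(\nu)}}{n!}\prod_x M_{\mu_x-1}.
$$

These weights come from the classical Poisson model of species sampling, see [13]. Approximations of $\hat p$ with the accuracy of part (b) below were obtained in [2]. We give a direct proof of the form we need.

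**Lemma 1** Let $\psi$ be a pattern of length $n$.

(a) For every $\nu$, $\ \hat p(\psi)\ge P_\nu(\psi)$.

(b) There is a $\nu$, depending only on the prevalences of $\psi$, with $M_0\le 1$ and $M_j\le(j/e)^j$ for $j\ge1$, such that

$$
\hat p(\psi)\le 2\,(e\sqrt n)^{\sqrt{2n}+1}\,P_{n\nu}(\psi).
$$

**Proof** (a) Draw rates $\lambda_i$ from a Poisson process on $(0,\infty)$ with intensity $\lambda^{-1}e^\lambda\,d\nu$. Their sum has finite mean. During one unit of time, let symbol $i$ arrive at rate $\lambda_i$, and let symbols that never repeat arrive at total rate $\nu(\{0\})$.

By Poisson marking, the prevalences are independent Poisson variables with means $M_{\mu-1}/\mu!$. These means sum to $I(\nu)$, so the prevalences equal $\varphi$ with probability $N(\varphi)P_\nu(\psi)$. Given the rates and the number of arrivals, the sequence is i.i.d. Hence the same probability is at most $N(\varphi)\hat p(\psi)$.

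(b) Choose $p$, as a function of $\varphi$, with $p(\psi)\ge\hat p(\psi)/2$. Let $H$ be the law of $n\,p(\{X\})$ for $X\sim p$, and let $d\nu=e^{-\lambda}dH$. The moment bounds follow from $\lambda^je^{-\lambda}\le(j/e)^j$.

Draw a Poisson$(n)$ number of samples from $p$. Their prevalences $F_\mu$ have means $f_\mu=nM_{\mu-1}/\mu!$. The atoms have independent counts, and the continuous part independently adds a Poisson number of singletons. Applying $1+y\le e^y$ to each atom gives, for bounded $z_\mu\ge0$,

$$
\mathbb E\prod_\mu z_\mu^{F_\mu}\le\exp\sum_\mu f_\mu(z_\mu-1).
$$

Take $z_\mu=\varphi_\mu/f_\mu$ when $\varphi_\mu>0$, and $z_\mu=0$ otherwise. Keeping only the event $F=\varphi$ on the left, we get

$$
\frac{e^{-n}n^n}{n!}\,N(\varphi)\,p(\psi)\le e^{-nI(\nu)}\prod_{\mu:\varphi_\mu>0}\Big(\frac{ef_\mu}{\varphi_\mu}\Big)^{\varphi_\mu}.
$$

Now apply $k!\le e\sqrt k\,(k/e)^k$ to $n$ and to the nonzero prevalences, of which there are at most $\sqrt{2n}$. □

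The interleaving of [15] cannot compete with $\hat p$, but it can combine estimators that are already delayed.

**Lemma 2** Let $q^1,q^2,\dots$ be lag-$d$ estimators and let $\pi$ be a distribution on their indices. Some lag-$d$ estimator $q$ satisfies $q(\psi)\ge\pi_i^d\,q^i(\psi)$ for all $i$ and $\psi$. It is strict if all the $q^i$ are.

**Proof** At time $t$, average the $q^i$ with weights proportional to $\pi_i$ times the product of the scores of $q^i$ at times $t-d,t-2d,\dots$. These scores are determined by the visible prefix. Along each residue class modulo $d$, the scores of the average telescope to the $\pi$-average of the products of scores. Keep the $i$th term and multiply over the classes. □

**Lemma 3** For every lag-$d$ estimator $q$, there is a strict lag-$d$ estimator $q'$ with $R^*(q')\le R^*(q)$.

**Proof** Make $q$ strict by putting its mass for "new" on time $t$. Make $q_{\rm f}$ strict by dividing its mass for "new" evenly among $\tau_t+1,\dots,t$. Let $q_\epsilon$ mix the two at every step, with weights $1-\epsilon$ and $\epsilon$.

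Suppose that $\psi$ has $b$ blind repeats. If $b\le n/\sqrt{\ln n}$, then

$$
q_\epsilon(\psi)\ge(1-\epsilon)^n\Big(\frac{\epsilon}{2d}\Big)^b q(\psi)\ge(1-\epsilon)^ne^{-o(n)}q(\psi).
$$

Suppose instead that $b>n/\sqrt{\ln n}$. The current symbol is invisible at $m+b$ times, so by (2) the fallback part alone gives

$$
q_\epsilon(\psi)\ge\Big(\frac{\epsilon}{4d^2}\Big)^n n^{m+b-n}\prod_x\mu_x!.
$$

By (1), $\hat p(\psi)/q_\epsilon(\psi)\le(4ed^2/\epsilon)^ne^{-n\sqrt{\ln n}}$, whose $n$th root tends to zero.

Thus $R^*(q_\epsilon)\le R^*(q)/(1-\epsilon)$. Combine the estimators for $\epsilon=1/2,1/3,\dots$ by Lemma 2. □

## 3. Diminishing- and finite-attenuation schedules

We show that the attainable attenuation is governed by the geometric mean of the lags. Let

$$
L_n=\sum_{t\le n}\ln d_t,\qquad L=\limsup_{n\to\infty}\frac{L_n}n,\qquad \kappa=\min\Big(1,\frac L{\ln2}\Big).
$$

We read $(5/\kappa)^{2\kappa}$ as 1 when $\kappa=0$.

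**Theorem 1** Consider a schedule with $d_t=o(t)$. Every estimator has $R^*(q)\ge e^{L/432}$, and some estimator has $R^*(q)\le(5/\kappa)^{2\kappa}e^L$. Hence diminishing attenuation is attainable if and only if $L=0$, and finite attenuation if and only if $L<\infty$.

**Proof** For the lower bound, fix $n$ and let $D=\max(\sqrt n,d_1,\dots,d_n)=o(n)$. Let $Q$ be the Ewens distribution on patterns with parameter $2n$. After $t$ symbols, it gives $r/(t+2n)$ to each symbol of count $r$, and $2n/(t+2n)$ to "new". It is a mixture of i.i.d. pattern distributions [3], so $Q\le\hat p$.

Working backwards from $n$, choose $0=t_0<t_1<\dots<t_B=n$ with $t_{b-1}=\tau_{t_b}$. Block $b$ is $(t_{b-1},t_b]$, and its length $j_b$ is at most $D$. All predictions in this block are determined by $\psi_1^{t_{b-1}}$.

Generate a random pattern block by block. Draw $y$ from $P=Q(\cdot\mid\psi_1^{t_{b-1}})$. If $y$ is an old symbol, fill the block with it. If $y$ is "new", fill the block with distinct new symbols.

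Condition on the earlier blocks, and let $H(P)$ be the entropy of $y$. The conditional $Q$-probability of the block is at least

$$
P(y)^{j_b}\exp\big(-j_b^2/(4n)\big),
$$

and is at least $j_b!$ times this bound if $y$ had count one.

The estimator's score at a time $t$ in the block depends only on $y$, with the invisible old symbols merged into "new". These symbols have total probability $u\le(d_t-1)/(2n)$, and each has probability at least $1/(3n)$. Merging them therefore reduces the entropy by at most $u+u\ln(3n)$. By Gibbs' inequality, the expected logarithm of the score is at most

$$
-H(P)+\frac{d_t-1}{2n}\ln(3en).
$$

Since $(x-1)/\ln x$ increases, $d_t-1\le(2D/\ln n)\ln d_t$. So the last terms sum to $o(L_n)$. Also $\sum_b j_b^2/(4n)\le D/4$. The entropies cancel, and

$$
\ln R^n(q)\ge\mathbb E\ln\frac{Q(\psi)}{q(\psi)}\ge\sum_b\sigma_b\ln j_b!-o(L_n)-o(n), \tag{4}
$$

where $\sigma_b$ is the probability that block $b$ repeats a symbol of count one.

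In block $b$, the number $\varphi_1$ of such symbols has conditional mean increment $(2nj_b-\varphi_1)/(t_{b-1}+2n)\ge j_b/3$. Its mean at time $t_{b-1}$ is thus at least $t_{b-1}/3$. Hence $\sigma_b\ge1/27$ whenever $t_{b-1}\ge n/3$.

For $t$ in block $b\ge2$, monotonicity of the schedule gives $d_t\le j_b+j_{b-1}$, and $d_t=1$ if $j_b=1$. So $d_t\le J^2$, where $J=\max(j_b,j_{b-1})$. The block's contribution to $L_n$ is at most

$$
2J\ln J\le4\ln J!\le4(\ln j_b!+\ln j_{b-1}!).
$$

For large $n$, the blocks meeting $(n/2,n]$ and their predecessors all start after $n/3$. Therefore (4) yields

$$
\ln R^n(q)\ge\frac{L_n-L_{\lfloor n/2\rfloor}}{216}-o(L_n)-o(n).
$$

Take a subsequence on which $L_n/n\to L$. If $L=\infty$, take the record values of $L_n/n$. In either case $L_{\lfloor n/2\rfloor}\le L_n/2+o(n)$ along the subsequence, and the lower bound follows.

For the upper bound, we use the undelayed estimator $q_{1/3}$ of [10, Theorem 4], which has $R^n(q_{1/3})\le 2^{O(n^{2/3})}$. Call a time $t$ *fresh* if $d_t=1$, and *stale* otherwise. A fresh time is an *exception* if its symbol has appeared before, but only at stale times.

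At stale times, use $q_{\rm f}$. At fresh times, assign a probability to an exception by applying Laplace's add-one rule to the earlier fresh times. Divide this probability evenly among the eligible symbols. Divide the rest according to $q_{1/3}$, applied to the subsequence at fresh times.

Let $\psi'$ be the pattern of that subsequence. Suppose there are $k$ stale times, $a\le k$ exceptions, and $m'$ symbols that appear only at stale times. Since $\binom{n-k}a\le(en/k)^k$, the product of the fresh scores is at least

$$
\frac{n^{-a}\,q_{1/3}(\psi')}{(n+1)(en/k)^k}.
$$

Let $x$ appear at $b_x$ stale times. By (2), its $i$th stale appearance scores at least $i/(3nd_t)$, and at least $n$ times this bound if $x$ has never appeared before. Exactly $a+m'$ symbols first appear at a stale time. So the product of the stale scores is at least

$$
n^{a+m'}(3n)^{-k}e^{-L_n}\prod_xb_x!.
$$

Permuting the entries at stale times produces at least $k!/(m'!\prod_xb_x!)$ distinct patterns. They are equally likely under every $p$, and all have fresh pattern $\psi'$. Hence

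$$
\hat p(\psi)\le\hat p(\psi')\,\frac{m'!\prod_xb_x!}{k!}.
$$

Combining the three bounds, and using $k!\ge(k/e)^k$ and $3e^2<25$, we obtain

$$
R^n(q)\le 2^{O(n^{2/3})}\,(5n/k)^{2k}\,e^{L_n}.
$$

Finally, $k\le L_n/\ln2$, and $(5/x)^{2x}$ increases on $[0,1]$. □

In particular, if the lags are sublinear and a positive fraction of the predictions are stale, however small that fraction, then diminishing attenuation is impossible.

## 4. Estimators for a fixed lag

We describe two estimators. Section 5 will show that the first is asymptotically optimal as $d$ grows, and that the second is optimal for every $d$.

### 4.1. A low complexity estimator

Let $c=\ln^2d$. When $\tau$ symbols are visible and $m_\tau$ of them are distinct, the estimator $q_{+c}$ assigns

$$
\frac{r+c}{2\tau+d+cm_\tau}\ \text{ to each symbol of visible count }r,\qquad
\frac{\tau+d}{2\tau+d+cm_\tau}\ \text{ to "new"}.
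$$

**Theorem 2** As $d\to\infty$, uniformly over all $n\ge d$ and all schedules with lags at most $d$,

$$
\big(R^n(q_{+c})\big)^{1/n}\le(1+o(1))\,\frac d{e\ln d}.
$$

**Proof** Every denominator is at most $3n+cm$. The $j$th distinct symbol first appears at some time $t\ge j$, with numerator $\tau_t+d\ge j$. First appearances thus contribute at least $m!$.

For $i\ge2$, the $i$th appearance of a symbol has numerator at least $c+(i-d)_+$. This includes blind repeats, where $i\le d$ and the numerator is at least $d\ge c$. By (1),

$$
\frac{\hat p(\psi)}{q_{+c}(\psi)}\le\frac{(3n+cm)^n}{n!}\prod_x\prod_{i=2}^{\mu_x}\frac i{c+(i-d)_+}.
$$

Let $D=\lceil d+d/\ln d\rceil$ and $B=(D!)^{1/(D-1)}/c$, so that $B\sim d/(ec)$. For $\mu\le D$, the inner product is at most $\mu!/c^{\mu-1}\le B^{\mu-1}$. Each factor with $i>D$ is at most $1+\ln d$, which is below $B$ for large $d$. The double product is therefore at most $B^{n-m}$.

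With $\alpha=m/n$, the $n$th root of the ratio is at most

$$
e(3+c\alpha)B^{1-\alpha}\le eB\Big(3+\frac c{e\ln B}\Big)\sim\frac d{e\ln d}. \qquad\square
$$

### 4.2. A minimum attenuation estimator

The second estimator is built from a potential that depends on a symbol's count and on the time. The potential is convex in the count, so protecting against $d$ repetitions at once also protects against fewer. We first give the estimator a small amount of advice about the pattern, and then remove the advice by Lemma 2.

**Theorem 3** For every $d\ge1$, some strict lag-$d$ estimator has $R^*(q)\le A_d$.

**Proof** By Lemma 3, an ordinary estimator suffices. We may assume that $\rho_d>0$. Fix $0<\rho<\rho_d$, $0<\delta<1$, and an integer $K\ge1$. Constants denoted $C$ depend only on $d,\rho,\delta$. Those denoted $C_K$ may also depend on $K$.

Let $\psi$ have length $n$, and let $\nu$, with moments $M_j$, be given by Lemma 1(b). Uniformly in $\psi$,

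$$
\ln\hat p(\psi)\le(m-n)\ln n+n-nI(\nu)+\sum_x\ln M_{\mu_x-1}+o(n). \tag{5}
$$

*Potentials.* For $r\ge1$ and $0\le u\le1$, define

$$
Y_r(u)=\rho^{r/d}\sum_{k\ge0}\frac{(\rho(1-u)/d)^k}{k!}\,(M_{r-1+kd}+\delta)^{1/d},
$$

$$
V_r=d\ln Y_r,\qquad w_r=\frac{Y_{r+d}}{Y_r},\qquad w_0=e^{V_1}.
$$

Termwise differentiation gives $Y_r'=-Y_{r+d}/d$. Hence, for $r\ge1$,

$$
V_r'=-w_r,\qquad V_r(1)\ge r\ln\rho+\ln M_{r-1}. \tag{6}
$$

The numbers $M_j+\delta$ are the moments of the measure $\nu'$ obtained by adding to $\nu$ a mass $\delta$ at 1. Moments form a log-convex sequence, and positive powers and sums preserve log-convexity. So $V_r(u)$ is convex in $r$, and

$$
V_{r+j}-V_r\le\frac jd\,(V_{r+d}-V_r)=j\ln w_r\qquad(1\le j\le d). \tag{7}
$$

The definition of $\rho_d$ is used in the next bound. Since $w_0$ decreases, (3) gives

$$
\frac1n\sum_{t=1}^nw_0(t/n)\le\int_0^1w_0=\Phi_d(\nu',\rho)\le I(\nu')\le I(\nu)+2\delta. \tag{8}
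$$

We also need estimates that do not depend on $\nu$. We have $M_j+\delta\le2\,j!$ and $(r-1+kd)!\le(r+kd)^r(k!\,d^k)^d$. As $\rho<1$,

$$
(\rho^r\delta)^{1/d}\le Y_r(u)\le2\sum_{k\ge0}\rho^k(r+kd)^{r/d}<\infty.
$$

Together with $Y_r'=-Y_{r+d}/d$, this gives

$$
1/w_0\le C,\qquad\quad w_r,\ \ 1/w_r,\ \ |w_r'|\le C_K\quad(1\le r\le K). \tag{9}
$$

*An estimator with advice.* Call $x$ *heavy* if $\mu_x>K$, and *light* otherwise. The advice consists of $n$, the prevalences of $\psi$, and the labels and multiplicities of the heavy symbols. At time $t\le n$, the advised estimator $\tilde q$ gives weight

- $w_0(t/n)$ to "new";
- $\mu_x/n$ to each visible heavy symbol $x$;
- $w_r(t/n)/n$ to each other symbol of visible count $r\ge1$.

As in a cache model [9], it also adds a bonus $\delta/d$ to each symbol occurring in the last $d$ visible positions. It then divides by the total weight $S_t$. After time $n$ it follows $q_{\rm f}$.

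Let $B_x$ be the sum of the weights of $x$, without bonuses, over the times $t\le n$ at which it is visible. Let $W_x$ be the product of the weights scored at its $\mu_x$ appearances, before normalization. Set

$$
G_x=\ln W_x+(\mu_x-1)\ln n-B_x.
$$

By (8), $\sum_tS_t\le nI(\nu)+3\delta n+\sum_xB_x$. Since $\ln S_t\le S_t-1$,

$$
\ln\tilde q(\psi)\ge(m-n)\ln n+n-nI(\nu)-3\delta n+\sum_xG_x. \tag{10}
$$

We claim that for all $n$ beyond a threshold depending only on $d,\rho,\delta,K$,

$$
G_x\ge\mu_x\ln\rho+\ln M_{\mu_x-1}-\begin{cases}C,&x\text{ heavy},\\ C_K/n,&x\text{ light}.\end{cases} \tag{11}
$$

*Heavy symbols.* Write $\mu=\mu_x$. We have $B_x\le\mu$. At most $d$ appearances, including the first, occur while $x$ is invisible, and each of them has weight at least $1/C$. The others have weight at least $\mu/n$. Since $\mu\le n$,

$$
G_x\ge(\mu-1)\ln\mu-\mu-C.
$$

As $\ln M_{\mu-1}\le(\mu-1)\ln\mu-\mu+1$, this proves (11).

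*Irregular light symbols.* Split the appearances of $x$ into *runs*, starting a new run whenever the time since the previous appearance is at least $d$. Call $x$ *regular* if its first run is a single appearance and, in each run, the first and last times differ by less than $d$.

If $x$ is irregular, some appearance other than its first has weight at least $1/C$. Indeed, if the first run has a second appearance, that appearance is scored as "new". Otherwise, some run beginning at a time $t_0$ has an earliest appearance $t\ge t_0+d$. Then $t\le t_0+2d-2$, so $t_0$ is among the last $d$ visible positions and $x$ receives the bonus.

By (9), the first appearance has weight at least $1/C$, every other one has weight at least $1/(C_Kn)$, and $B_x\le C_K$. Thus $G_x\ge\ln n-C_K$. Since $M_{\mu_x-1}\le K!$, (11) holds for large $n$.

*Regular light symbols.* Let the runs start at times $nu_1<\dots<nu_\ell$, and put $u_{\ell+1}=1$. Let their sizes be $j_1=1$ and $j_2,\dots,j_\ell\le d$, and write $r_i=j_1+\dots+j_i$.

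At each appearance in run $i\ge2$, the visible count is exactly $r_{i-1}$. Between times $nu_i$ and $nu_{i+1}$, the visible count equals $r_i$ at all but at most $2d$ times. By (9), we may move each appearance to the start of its run and replace sums by integrals, with total error at most $C_K/n$. So

$$
G_x\ge V_1(u_1)+\sum_{i=2}^\ell j_i\ln w_{r_{i-1}}(u_i)-\sum_{i=1}^\ell\int_{u_i}^{u_{i+1}}w_{r_i}(u)\,du-\frac{C_K}n.
$$

By (7), the $i$th term of the first sum is at least $V_{r_i}(u_i)-V_{r_{i-1}}(u_i)$. By (6), the $i$th integral equals $V_{r_i}(u_i)-V_{r_i}(u_{i+1})$. The bound telescopes to $V_{\mu_x}(1)-C_K/n$, and (6) completes the proof of (11).

There are at most $n/K$ heavy symbols. Hence (5), (10), and (11) give

$$
\ln\frac{\hat p(\psi)}{\tilde q(\psi)}\le n\Big(\ln\frac1\rho+3\delta+\frac CK\Big)+o(n).
$$

*Removing the advice.* The prevalences form a partition of the integer $n$, so they take $e^{O(\sqrt n)}$ values [7]. The heavy labels form a subset of $\{1,\dots,n\}$ of size at most $n/K$, and so do the partial sums of their multiplicities. There are therefore at most $e^{O(\sqrt n)}(eK)^{2n/K}$ advised estimators for length $n$.

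Divide a prior mass $1/(n(n+1))$ evenly among them. Lemma 2 gives a single estimator, without advice, for which

$$
\ln R^*(q)\le\ln\frac1\rho+3\delta+\frac{C+2d\ln(eK)}K.
$$

Choosing $\rho$ near $\rho_d$ and $\delta$ small, and then $K$ large, brings this bound arbitrarily close to $\ln A_d$. A second application of Lemma 2, to a sequence of such choices, attains it. □

## 5. A lower bound on attenuation

We now show that Theorem 3 cannot be improved, even with generous scoring and the more informative batch schedule.

**Theorem 4** For every $d\ge1$, every batch-$d$ or lag-$d$ estimator has $R^*(q)\ge A_d$. Hence the minimum attenuation is exactly $A_d$, for both schedules and for both ordinary and strict estimators.

**Proof** By Lemma 3 and the remarks on strict estimators, it suffices to consider an ordinary batch-$d$ estimator $q$. We may assume that its scores are positive, since otherwise $R^*(q)=\infty$.

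Let $\mathcal B_b$ be the set of patterns consisting of $b$ batches, each of which is either $d$ distinct new symbols or $d$ copies of one symbol from an earlier batch. For example, when $d=2$, the pattern $12\,11\,34\,22\,11$ belongs to $\mathcal B_5$.

Given the past, the next batch is specified by one choice, either a visible symbol or "new". The geometric mean of its $d$ scores is at most their arithmetic mean, and the arithmetic means sum to at most one over the choices. By induction on $b$,

$$
\sum_{\psi\in\mathcal B_b}q(\psi)^{1/d}\le1.
$$

Therefore, by Lemma 1(a), for every $\nu$ and every $\theta>0$,

$$
\big(R^{bd}(q)\big)^{1/d}\ge\sum_{\psi\in\mathcal B_b}\hat p(\psi)^{1/d}
\ge\frac{e^{-\theta I(\nu)/d}}{((bd)!)^{1/d}}\sum_{\psi\in\mathcal B_b}\prod_x(\theta M_{\mu_x-1})^{1/d}. \tag{12}
$$

To evaluate the last sum, group each batch of new symbols with the later batches that repeat one of them. The groups form a partition of $\{1,\dots,b\}$. Conversely, a pattern in $\mathcal B_b$ is specified by an arbitrary such partition, together with a choice of one of $d$ symbols for each batch that is not first in its group.

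A symbol chosen $k$ times has multiplicity $1+kd$. Writing $[z^\ell]$ for coefficient extraction, the total weight of a group of $\ell$ batches is therefore

$$
g_\ell=\theta\sum_{k_1+\dots+k_d=\ell-1}(\ell-1)!\prod_{i=1}^d\frac{M_{k_id}^{1/d}}{k_i!}
=\frac\theta d\;\ell!\,d^\ell\,[z^\ell]\,\Phi_d(\nu,z).
$$

By the exponential formula [16], summing the product of the group weights over all partitions gives

$$
b!\,[z^b]\exp\Big(\sum_{\ell\ge1}\frac{g_\ell z^\ell}{\ell!}\Big)=b!\,d^b\,[z^b]\,e^{\theta\Phi_d(\nu,z)/d}.
$$

Since $(bd)!\le(b!\,d^b)^d$, inequality (12) implies

$$
\big(R^{bd}(q)\big)^{1/d}\ge e^{-\theta I(\nu)/d}\,[z^b]\,e^{\theta\Phi_d(\nu,z)/d}.
$$

Let $\rho>\rho_d$, and choose $\nu$ with $\Phi_d(\nu,\rho)>I(\nu)$. Multiplying by $\rho^b$ and summing over $b$ gives

$$
1+\sum_{b\ge1}\big(R^{bd}(q)\big)^{1/d}\rho^b\ge\exp\Big(\frac\theta d\big(\Phi_d(\nu,\rho)-I(\nu)\big)\Big).
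$$

The left side does not depend on $\theta$, while the right side tends to infinity with $\theta$. So the series diverges, and the root test gives $R^*(q)\ge1/\rho$. Let $\rho$ decrease to $\rho_d$. Theorem 3 supplies the matching estimator in all four cases. □

It remains to estimate the constant.

**Theorem 5**

$$
1.21<A_2<1.24,\qquad\text{and}\qquad A_d\sim\frac d{e\ln d}\quad\text{as }d\to\infty.
$$

**Proof** For the lower bounds, let $\nu$ have mass $\epsilon^d$ at $\lambda$ and mass $1-\epsilon^d$ at zero. Then

$$
\Phi_d(\nu,\rho)=\int_0^\rho\big(1-\epsilon+\epsilon e^{s\lambda/d}\big)^dds,\qquad
I(\nu)=1-\epsilon^d+\epsilon^d\,\frac{e^\lambda-1}\lambda.
$$

For $d=2$, take $\lambda=4$, $\epsilon=1/7$, and $\rho=0.825$. We get

$$
49\,\Phi_2(\nu,\rho)=36\rho+6(e^{2\rho}-1)+\frac{e^{4\rho}-1}4>61.46,
\qquad 49\,I(\nu)=48+\frac{e^4-1}4<61.40.
$$

Hence $A_2>1/0.825>1.21$.

For general $d\ge2$, take $\lambda=d$ and $\epsilon=1/e$. The integrand is at least $(1+s/e)^d$, and $I(\nu)\le1+1/d$. By (3),

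$$
\Big(1+\frac{\rho_d}e\Big)^{d+1}\le1+\frac{(d+1)^2}{ed}\le d+1.
$$

Thus $\rho_d\le(1+o(1))\,e\ln d/d$. Theorems 2 and 4 give the matching upper bound on $A_d$.

To bound $A_2$ from above, normalize $\nu$ so that $M_0=1$, and put

$$
a_k=\frac{\sqrt{M_{2k}}}{2^kk!},\qquad c_k=\binom{2k}k4^{-k},\qquad U(s)=\sum_{k\ge1}a_ks^k.
$$

Then $\Phi_2(\nu,\rho)=\int_0^\rho(1+U)^2$. Integrating the inequality $(e^\lambda-1)/\lambda\ge2(\sinh\lambda)/\lambda-1$ against $\nu$ gives $I(\nu)\ge1+\sigma^2$, where

$$
\sigma^2=\sum_{k\ge1}\frac{2M_{2k}}{(2k+1)!}=\sum_{k\ge1}\frac{2a_k^2}{(2k+1)c_k}.
$$

By Cauchy–Schwarz, $\int_0^\rho U\le\alpha\sigma$ and $\int_0^\rho U^2\le\beta\sigma^2$, where

$$
\alpha^2=\sum_{k\ge1}\frac{(2k+1)c_k\,\rho^{2k+2}}{2(k+1)^2}=2\ln\frac2{1+\sqrt{1-\rho^2}}-\frac{\rho^2}2,
$$

$$
\beta=\frac12\sum_{k\ge1}c_k\rho^{2k+1}=\frac\rho2\Big(\frac1{\sqrt{1-\rho^2}}-1\Big).
$$

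At $\rho=0.81$ we have $\alpha^2<0.1353$ and $\beta<0.2857$, so $\alpha^2<(1-\rho)(1-\beta)$. It follows that

$$
\Phi_2(\nu,\rho)\le\rho+2\alpha\sigma+\beta\sigma^2\le1+\sigma^2\le I(\nu).
$$

Hence $A_2\le1/0.81<1.24$. □

## 6. Examples

We consider how two estimators of [10] respond to repeated symbols. The Good-Turing estimator $q_{\rm GT1}$ gives weight $\max(\varphi_1,1)$ to "new" and weight $(r+1)\max(\varphi_{r+1},1)/\varphi_r$ to each symbol of count $r$. At time $t$, the diminishing-attenuation estimator $q_{1/3}$ uses the weights $f(\varphi_1+1)$ and $(r+1)f(\varphi_{r+1}+1)/f(\varphi_r)$, where $f(\varphi)=\max(\varphi,\lceil t^{1/3}\rceil)$. Both then normalize.

Suppose first that each estimate is used for two consecutive symbols. Take $n=4k$ and the pattern

$$
1,2,\dots,2k,\ \ 1,1,\ \ 2,2,\ \ \dots,\ \ k,k.
$$

The uniform distribution on $2k$ symbols gives it probability $n^{-n/2}e^{-O(n)}$. At each update in the second half, however, the estimators see $\varphi_1>k$ and $\varphi_2=0$. They infer that symbols seen once almost never return. Each of the last $n/2$ scores is then $O(n^{-2})$ for $q_{\rm GT1}$ and $O(n^{-5/3})$ for $q_{1/3}$. Their per-symbol losses are $\Omega(n^{1/2})$ and $\Omega(n^{1/3})$, so both have infinite attenuation, although attenuation below 1.24 is possible.

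Repetitions also determine the attenuation of $q_{\rm GT1}$ without delay, which [10, Theorem 3] places between about 1.39 and 2. Start with $k\ge3$ symbols whose counts are $a,a+1,\dots,a+k-1$, and repeat the rarest one $k$ times. This reproduces the configuration with $a+1$ in place of $a$, so the cycle can be continued indefinitely. As $a\to\infty$, the $k$ scores in a cycle tend to

$$
\frac1k,\quad\frac1{2(k-1)},\quad\frac1{2k},\quad\dots,\quad\frac1{2k}.
$$

Since $\hat p\ge k^{-n}$, the attenuation is at least $\big(2^{k-1}(k-1)/k\big)^{1/k}$, which tends to 2 with $k$. Together with the upper bound of [10], this gives $R^*(q_{\rm GT1})=2$.

Finally, suppose that the symbols $X_t$ are i.i.d. For $t\ge d$, the pair $(X_1^{t-d},X_t)$ has the same law as $(X_1^{t-d},X_{t-d+1})$. An undelayed estimator applied to the visible prefix therefore has the same expected log score at time $t$ as it would have had, without delay, at time $t-d+1$. For such data a fixed lag only shifts the learning curve. The factor $A_d$ is the cost of requiring the guarantee on every sequence.

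## References

[1] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and A. T. Suresh. Tight bounds for universal compression of large alphabets. In *IEEE International Symposium on Information Theory*, 2013.

[2] N. Anari, M. Charikar, K. Shiragur, and A. Sidford. The Bethe and Sinkhorn permanents of low rank matrices and implications for profile maximum likelihood. arXiv:2004.02425, 2020.

[3] D. Blackwell and J. MacQueen. Ferguson distributions via Pólya urn schemes. *Annals of Statistics*, 1(2):353–355, 1973.

[4] M. Bondaschi and M. Gastpar. Batch universal prediction. arXiv:2402.03901, 2024.

[5] I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40:237–264, 1953.

[6] Y. Han, J. Niles-Weed, Y. Shen, and Y. Wu. Besting Good–Turing: Optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355, 2025.

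[7] G. H. Hardy and S. Ramanujan. Asymptotic formulae in combinatory analysis. *Proceedings of the London Mathematical Society*, 17:75–115, 1918.

[8] P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. In *International Conference on Machine Learning*, 2013.

[9] R. Kuhn and R. De Mori. A cache-based natural language model for speech recognition. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 12(6):570–583, 1990.

[10] A. Orlitsky, N. P. Santhanam, and J. Zhang. Always Good Turing: Asymptotically optimal probability estimation. In *IEEE Symposium on Foundations of Computer Science*, 2003.

[11] A. Orlitsky and A. T. Suresh. Competitive distribution estimation: Why is Good-Turing good. In *Advances in Neural Information Processing Systems*, 2015.

[12] A. Pananjady, V. Muthukumar, and A. Thangaraj. Just wing it: Near-optimal estimation of missing mass in a Markovian sequence. arXiv:2404.05819, 2024.

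[13] J. Pitman. *Combinatorial Stochastic Processes*. Springer, 2006.

[14] Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3):3–17, 1987.

[15] M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48(7):1959–1976, 2002.

[16] H. Wilf. *Generatingfunctionology*. Academic Press, 1990.
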